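# A Sharp Lower Bound for Group Recovery in Grouped Heterogeneous Gaussian Graphical Models with Diffuse Component Differences

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a grouped heterogeneous Gaussian graphical model, $m$ clusters of size $n$ are drawn from mixtures of shared Gaussian networks, with mixture probabilities set by latent group labels. The misgrouping rate is known to decay faster than any power of $n$ when the components are well separated and have few parameters relative to $N=mn$. We study what is possible without these two conditions. The numbers of components and groups are fixed, and the components are at fixed Kullback–Leibler distances, with precision matrices differing by $o(1)$ in operator norm. Each has $D$ parameters, on a graph of maximum degree $o(D)$. When $m,n\to\infty$ and $D/N\to\gamma<\infty$, the minimax expected misgrouping rate is at least $\exp[-n\{\mathcal C(R_\gamma)+o(1)\}]$. Here $\mathcal C(R_\gamma)$ is a Chernoff information between mixtures that have been contracted by the solution $R_\gamma$ of a finite-dimensional variational problem. For all but countably many $\gamma$, the bound is attained by a computationally inefficient procedure that knows the graph, a reference distribution and the finite-dimensional part of the model. The exponent equals its oracle value only when $\gamma=0$. With a rare component, it can fall by an arbitrarily large factor at a single value of $\gamma$.

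*Key words and phrases:* Chernoff information, Clustered data, Gaussian graphical models, Minimax lower bound, Phase transition.

## 1. Introduction

Suppose that $p$-dimensional observations are collected from $m$ known clusters, such as hospitals. The clusters contain the same $K$ components, such as disease subtypes, in different proportions. In the grouping strategy of Sugasawa (2021), cluster $i$ has an unknown label $g_i\in\{1,\ldots,G\}$ that determines these proportions. Zeng, Ma and Zhang (in press) combined this strategy with Gaussian graphical components, so that, independently,

$$
x_{ij}\sim P^*_{g_i}=\sum_{k=1}^K\pi_{g_ik}\,N(\mu_k,\Theta_k^{-1}),\qquad i=1,\ldots,m,\quad j=1,\ldots,n. \tag{1.1}
$$

We take equal cluster sizes and write $N=mn$. Their analysis extends those of Hao et al. (2018) and Ren et al. (2022). Among other conditions, it requires the components to be sufficiently separable and $(s+p)\log p=o(N)$, where $s$ bounds the number of nonzero off-diagonal entries of each $\Theta_k$. A local maximizer of their penalized likelihood then misgroups a fraction $o_p(n^{-\delta})$ of the clusters, for every $\delta>0$.

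A group label is shared by $n$ observations. It may therefore be recoverable even when the component memberships and the networks are not. We ask for the best possible misgrouping rate when the components overlap and the number of parameters is comparable to $N$.

Two kinds of sharp clustering results are available. When the cost of estimating the parameters is negligible, the optimal exponent is the Chernoff information between the true distributions (Dreveton et al. (2024)). For high-dimensional mixtures separated by their means, that cost has been determined by Ndaoud (2022), Abbe, Fan and Wang (2022), X. Chen and Yang (2021), Huang and Gu (2025), and J. Chen and Yang (2026). In those high-dimensional results, each item to be clustered comes from one component. In (1.1), each item is a sample from a mixture. What can be learned about the networks then depends on what can be learned about $N$ hidden memberships, and conversely. Such feedback is understood for constant-order errors in Gaussian location models (Miolane (2017), Lelarge and Miolane (2019), Chen, Mourrat and Xia (2022)). To our knowledge, its effect on an exponentially small minimax risk has not been determined, even when only the means differ.

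We make two contributions. First, for components whose differences are spread over many parameters, we prove a minimax lower bound and show that its exponent is exact outside a countable set of dimension ratios. The result covers any fixed $K$ and $G$. The graph, which may have bounded degree or be complete, enters only through the number of parameters. Second, we show that the exponent can be discontinuous in the dimension ratio. An arbitrarily small relative increase in the number of edges can multiply the required cluster size by a large factor.

Section 2 defines the parameter class, the exponent and the matching procedure. Section 3 gives the main theorem, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials below.

## 2. Methods

### 2.1 Parameter class

Let $\mathcal E$ be the edge set of a graph on $p$ nodes with maximum degree $d$. Let $P_0=N(\mu_0,\Theta_0^{-1})$ be a reference distribution that is Markov with respect to $\mathcal E$. With $y=\Theta_0^{1/2}(x-\mu_0)$, let $\mathcal H$ be the space of functions

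$$
h(x)=b_h^\top y+\tfrac12\,(y^\top A_hy-\operatorname{tr}A_h),\qquad A_h=\Theta_0^{-1/2}M_h\Theta_0^{-1/2},
$$

where $b_h\in\mathbb R^p$, and $M_h$ is symmetric and supported on $\mathcal E$ and the diagonal. Its dimension is $D=2p+|\mathcal E|$. Define

$$
\|h\|^2=\mathbb E_{P_0}h^2=|b_h|^2+\tfrac12\|A_h\|_F^2,\qquad |h|_*=\|A_h\|,
$$

where $\|\cdot\|$ of a matrix is the operator norm. We identify $\mathcal H$ with $\mathbb R^D$ through an orthonormal basis.

For $|h|_*<1$, put $dP_h=e^{h-\Lambda(h)}dP_0$, where $\Lambda(h)$ is the normalizing constant. This is a Gaussian graphical model on $\mathcal E$ with precision matrix $\Theta_0-M_h$.

The following quantities do not change with $N$:

- distinct probability vectors $\pi_1,\ldots,\pi_G$ on the $K$ components, with $G\ge2$ and zero entries allowed;
- positive group proportions $\omega_1,\ldots,\omega_G$ that sum to one;
- distinct points $z_1,\ldots,z_K\in\mathbb R^r$, centered so that $\sum_{g,k}\omega_g\pi_{gk}z_k=0$;
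- a radius $B\ge0$.

Let $\mathcal V=\{V\in\mathbb R^{D\times r}:V^\top V=I\}$, with uniform distribution $\nu$. Write $|V|_*=\sup_{|a|=1}|Va|_*$ and $\mathcal D=\{V\in\mathcal V:|V|_*\le\epsilon_N\}$, for a sequence $\epsilon_N\to0$. The class $\mathcal P_N$ consists of the models (1.1) such that

$$
N(\mu_k,\Theta_k^{-1})=P_{V(z_k+w)},\qquad V\in\mathcal D,\quad |w|\le B, \tag{2.1}
$$

and the fraction of clusters in each group $g$ is within $\zeta=\min(m,n)^{-1/2}$ of $\omega_g$.

The Kullback–Leibler divergence between components $k$ and $l$ tends to $|z_k-z_l|^2/2$. Thus the class fixes the distances between the components, while their center and the directions in which they differ are unknown. We call the differences *diffuse* because $\|\Theta_k-\Theta_l\|\to0$, although $\|\Theta_k-\Theta_l\|_F$ may be of order one.

The minimax risk, over possibly randomized procedures, is

$$
\mathcal R_N=\inf_{\hat g}\sup_{\mathcal P_N}\mathbb E\operatorname{err}(\hat g,g),\qquad
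\operatorname{err}(\hat g,g)=\min_{\varpi}\frac1m\sum_{i=1}^mI\{\hat g_i\ne\varpi(g_i)\},
$$

where $\varpi$ ranges over permutations of the group labels.

### 2.2 The exponent

Let $\varphi$ be the standard normal density on $\mathbb R^r$. For a positive semidefinite $r\times r$ matrix $R$, define

$$
q_g^R(y)=\sum_k\pi_{gk}\,\varphi(y-R^{1/2}z_k),\qquad
\mathcal C(R)=\min_{g\ne g'}\Big\{-\log\min_{0\le s\le1}\int(q_g^R)^{1-s}(q_{g'}^R)^s\Big\}.
$$

The function $\mathcal C$ is continuous. By the data processing inequality, it is nondecreasing in the positive semidefinite order $\preceq$. The value $\mathcal C(I)$ is the exponent of an oracle that knows the components.

For $\gamma>0$ and $0\preceq R\prec I$, let

$$
\Psi_\gamma(R)=\psi(R)-\frac\gamma2J(R), \tag{2.2}
$$

where

$$
\psi(R)=\sum_g\omega_g\operatorname{KL}(q_g^R\,\|\,\varphi),\qquad J(R)=-\operatorname{tr}R-\log\det(I-R).
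$$

Lemma 4 shows that one maximizer of $\Psi_\gamma$ dominates all others in the order $\preceq$. We denote it by $R_\gamma$ and set $R_0=I$.

We also use the following standard facts (Chen, Mourrat and Xia (2022), (2.2) and Lemmas 2.1 and 2.3). The function $\psi$ is convex and continuously differentiable, with

$$
2\nabla\psi(R)=F(R):=\mathbb E(\hat z\hat z^\top),\qquad \hat z=\mathbb E(z_k\mid g,y), \tag{2.3}
$$

where $g\sim\omega$, $k\sim\pi_g$ and $y\sim N(R^{1/2}z_k,I)$.

**Rationale** The matrix $R$ measures how much of $V$ has been learned. The term $\psi(R)$ is the resulting gain in log-likelihood per observation, and $\gamma J(R)/2$ is the cost of locating $V$ in $D$ dimensions. The part of $V$ that has not been learned behaves like additional noise in a new cluster. The main work in the lower bound is to show that it does so even on events of probability $e^{-cn}$.

### 2.3 A matching procedure

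For $v\in\mathbb R^{D\times r}$ with $|v|_*\le\epsilon_N$ and a working center $w'$, put

$$
f_{g,v}=\sum_k\pi_{gk}\,\frac{dP_{v(z_k+w')}}{dP_0}.
$$

Given observations $x_1,\ldots,x_{N'}$ with group labels $g(j)$, a matrix $S\in\mathbb R^{r\times r}$ and a matrix $Y\in\mathbb R^{D\times r}$, define

$$
\mathcal L(v)=\sum_{j=1}^{N'}\log f_{g(j),v}(x_j)+\sqrt{N'}\langle vS,Y\rangle-\frac{N'}2\|S\|_F^2, \tag{2.4}
$$

$$
\Pi(dv)\propto e^{\mathcal L(v)}I(v\in\mathcal D)\,\nu(dv),\qquad \bar v=\int v\,\Pi(dv).
$$

If $Y=\sqrt{N'}VS+Z$ with $Z$ standard Gaussian, and the labels and center are correct, then $\Pi$ is the posterior of $V$ under the uniform prior on $\mathcal D$. No such $Y$ is observed. The procedure guesses it, and uses held-out data to recognize a successful guess.

A *score* is a vector $u=(u_1,\ldots,u_G)$ of functions with values in $[-T,T]$. Let $u(v,w')$ be the score obtained by clipping each $\log f_{g,v}$ to this interval. For a distribution $P$, write $Pf=\int f\,dP$ and

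$$
\chi_g(P,u)=\max_{g'\ne g}\ \min_{0\le s\le1}Pe^{s(u_{g'}-u_g)}.
$$

By Jensen's inequality, $\chi_g(P,u)<1$ implies $Pu_g>Pu_{g'}$ for all $g'\ne g$. Hence

$$
\chi_g(P,u)<1\quad\text{for at most one }g. \tag{2.5}
$$

Let $\alpha=\min_g\omega_g/10$ and $\eta\in(0,1)$. The constants $T,\sigma>0$ and $\kappa_0<1$ are chosen in Section S5. For each cluster $i$, proceed as follows.

1. *Propose.* Hold out $\lceil\eta n\rceil$ observations from every other cluster. Guess the labels of those clusters uniformly at random. Draw $(w',S)$ uniformly from the points with entries in $N^{-1}\mathbb Z$ that satisfy $|w'|\le B+1$ and $\|S\|_F^2\le\sigma$. Draw $Y$ as pure standard Gaussian noise. Compute $\bar v$ from the remaining observations of the other clusters. Let $\lambda_i$ be the law of $u(\bar v,w')$ given the data.

2. *Validate.* Let $\hat P_l$ be the empirical law of the held-out observations in cluster $l\ne i$. A score $u$ *certifies* label $g$ for cluster $l$ if $\chi_g(\hat P_l,u)\le\kappa_0$. It *passes* if at most $\alpha m$ of these clusters are uncertified and every label is certified for more than $\alpha m$ of them. Draw $u^{(i)}$ from $\lambda_i$ conditioned on passing, or arbitrarily if passing has probability zero. Let $g^{(i)}$ be the vector of certified labels, completed arbitrarily.

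3. *Assign.* Put $\check g_i=\arg\max_g\sum_{j=1}^nu_g^{(i)}(x_{ij})$.

4. *Align.* Apply to $\check g_i$ the permutation that best matches $g^{(i)}$ to $g^{(1)}$, and call the result $\hat g_i$.

The last step is the leave-one-out alignment of Gao et al. (2017). When $\gamma=0$, the proposal in Step 1 is replaced by a uniform draw from a finite net.

**Remark 1** The procedure uses $P_0$, $\mathcal E$, $\epsilon_N$ and the fixed quantities of Section 2.1, and it does not run in polynomial time. Its purpose is to show that the lower bound cannot be raised. The reference $P_0$ need not approximate any component consistently, because $B$ is arbitrary.

## 3. Theoretical properties

We impose three conditions.

**Condition 1.** The eigenvalues of $\Theta_0$ lie in a fixed interval $[\beta_1,\beta_2]\subset(0,\infty)$.

**Condition 2.** $m\to\infty$, $n\to\infty$, and $D/N\to\gamma\in[0,\infty)$.

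**Condition 3.** $\epsilon_N\to0$ and $\{(d+1)/D\}^{1/4}=o(\epsilon_N)$.

Condition 1 is standard. Condition 2 places no restriction on the relative growth of $m$ and $n$. A sequence satisfying Condition 3 exists whenever $d+1=o(D)$. This includes bounded-degree graphs and complete graphs with $p\to\infty$. The distances $|z_k-z_l|$ may be any positive constants, so no further separability is required.

**Theorem 1.** *Suppose that Conditions 1–3 hold. The minimax risk over $\mathcal P_N$ has the following properties.*

1. *(Lower bound)* $\ \mathcal R_N\ge\exp[-n\{\mathcal C(R_\gamma)+o(1)\}]$.

2. *(Upper bound) For every $\eta\in(0,1)$,* $\ \mathcal R_N\le\exp[-n\{\mathcal C(R_{\gamma/(1-\eta)})-o(1)\}]$.

3. *(Sharpness) If $\gamma=0$, or if $\Psi_\gamma$ has a unique maximizer, then*
$$
-n^{-1}\log\mathcal R_N\to\mathcal C(R_\gamma).
$$
*The maximizer is unique for all but countably many $\gamma>0$.*

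4. *(Cost of dimension) For every $\gamma>0$, $\mathcal C(R_\gamma)<\mathcal C(I)$. If $z_1,\ldots,z_K$ are affinely independent, then $\mathcal C(R_\gamma)>0$ for every finite $\gamma$.*

**Remark 2** When the networks contain all edges of $\mathcal E$, we have $D\asymp s+p$, so the dimension condition of Zeng, Ma and Zhang (in press) gives $\gamma=0$. On $\mathcal P_N$, the oracle exponent is attainable exactly when $\gamma=0$. For affinely independent $z_k$, the misgrouping rate remains exponentially small at every finite $\gamma$, even though $V$ cannot be estimated consistently when $\gamma>0$. The lower bound applies to every procedure, including penalized likelihood. It also holds on every larger class, for example one in which the graph or $K$ is unknown.

**Remark 3** Suppose that $n/\log m\to a\in(0,\infty)$ and that the hypothesis of part 3 holds. The minimax expected number $m\mathcal R_N$ of misgrouped clusters tends to zero if $a\,\mathcal C(R_\gamma)>1$, and to infinity if $a\,\mathcal C(R_\gamma)<1$.

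**Remark 4** The proofs use the space $\mathcal H$ only through Lemma 1. They therefore also cover components that differ only in their networks ($b_h=0$, $D=p+|\mathcal E|$) or only in their means ($A_h=0$, $D=p$).

## 4. Examples

Suppose first that each group contains a single component, so that $K=G$ and $\pi_{gg}=1$. Then $\psi(R)=\operatorname{tr}(RF_0)/2$ with $F_0=\sum_g\omega_gz_gz_g^\top$. It follows that

$$
R_\gamma=F_0(\gamma I+F_0)^{-1},\qquad \mathcal C(R_\gamma)=\tfrac18\min_{g\ne g'}(z_g-z_{g'})^\top R_\gamma(z_g-z_{g'}).
$$

For $K=2$ and $\Delta=|z_1-z_2|$, the exponent is

$$
\frac{\Delta^4}{8\{\Delta^2+\gamma(\omega_1^{-1}+\omega_2^{-1})\}}.
$$

When only the means differ, this agrees with the exponent of J. Chen and Yang (2026) applied to the cluster averages, and with that of Ndaoud (2022) when $\omega_1=\omega_2$. It is a smooth function of $\gamma$. Clusters that contain several components can behave quite differently.

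**Theorem 2.** *Let $K=2$, $r=1$ and $\gamma>0$. Every maximizer of $\Psi_\gamma$ solves*

$$
\gamma=\Gamma(R):=F(R)(1-R)/R. \tag{4.1}
$$

1. *(Balanced components) If $\sum_g\omega_g\pi_{g1}=1/2$, then (4.1) has exactly one solution in $(0,1)$. Hence part 3 of Theorem 1 applies at every $\gamma$, and the exponent is continuous in $\gamma$.*

2. *(A rare component) Let $G=2$ and $\omega_1=\omega_2=1/2$. Let the second component have probabilities $\varrho/2$ and $3\varrho/2$ in the two groups, and let $\Delta^2=8\log(1/\varrho)$. For every $L>1$ and all sufficiently small $\varrho$, there are $\gamma_*,c_*>0$ such that*
$$
\mathcal C(R_\gamma)>Lc_*\ \text{ for all }\gamma<\gamma_*,\qquad
0<\mathcal C(R_\gamma)<c_*\ \text{ for all }\gamma>\gamma_*.
$$

By Remark 3, the cluster size needed for a vanishing expected number of errors increases by a factor of more than $L$ across $\gamma_*$. A discontinuity does not require extreme parameters. Section S6 verifies that one occurs for $\Delta=10$ and a component that makes up $0.5\%$ of one group and $1.5\%$ of the other.

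## 5. Discussion

For diffuse differences between components, the effect of dimension on group recovery is described by one matrix, $R_\gamma$. It contracts the components before the Chernoff information is computed. Since it depends on all the groups, a group that is informative about the networks affects the accuracy with which other groups can be told apart.

Several questions remain. At the countably many exceptional values of $\gamma$, our two bounds may differ. We do not know whether a polynomial-time procedure, such as the ECM algorithm of Zeng, Ma and Zhang (in press), attains the exponent. We have also not treated adaptation to an unknown graph, unequal cluster sizes, or differences concentrated on a few edges. In the last case the Gaussian approximation in Lemma 1 fails, and a different answer should be expected.

## Supplementary Materials

All statements are for sufficiently large $N$. The letters $c$ and $C$ denote positive constants, and $\xi$ denotes a standard Gaussian vector in $\mathcal H$.

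The main external input is the free energy formula of Chen, Mourrat and Xia (2022), stated in Section S2. The replacement argument in Lemma 3 follows the approach to universality of Montanari and Saeed (2022) and Dandi et al. (2023). Guionnet et al. (2023) compared restricted free energies to obtain large deviations of overlaps in rank-one models. Concentration of overlap matrices was established by Barbier (2021), and at points of differentiability by Chen and Issa (2025). We need an exponential bound for graphical components, and prove it in Proposition 1.

### S1. Gaussian approximation

**Lemma 1.**

*(a) If $|h|_*\le1/2$, then $|\Lambda(h)-\|h\|^2/2|\le|h|_*\|h\|^2$.*

*(b) Fix $j$, and let $h_0,\ldots,h_j$ satisfy $\|h_l\|\le C$ and $|h_l|_*\le C\epsilon_N$. Under $P_{h_0}$, the vector $(h_l(x))_{1\le l\le j}$ has bounded exponential moments of each fixed order. For every continuous $\Phi$ of at most exponential growth, uniformly in the $h_l$,*

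$$
\mathbb E\,\Phi\{(h_l(x))_l\}=\mathbb E\,\Phi\{(\langle h_l,h_0+\xi\rangle)_l\}+o(1).
$$

*The function $\Phi$ may also depend continuously on a parameter in a compact set, with a common growth bound.*

*(c) If $e$ is uniform on the unit sphere of a subspace of $\mathcal H$ of codimension at most $r$, then $\mathbb E|e|_*=o(\epsilon_N)$, uniformly in the subspace. In particular, $\nu(\mathcal D)\to1$.*

*Proof.* Part (a) follows by expanding

$$
\Lambda(h)=\tfrac12b_h^\top(I-A_h)^{-1}b_h-\tfrac12\operatorname{tr}A_h-\tfrac12\log\det(I-A_h)
$$

in powers of $A_h$.

For (b), put $h=\sum_{l\ge1}t_lh_l$. By (a), the logarithm of the moment generating function at $(t_l)$ is

$$
\Lambda(h_0+h)-\Lambda(h_0)=\langle h_0,h\rangle+\|h\|^2/2+o(1).
$$

Along any subsequence on which the Gram matrix of the $h_l$ and the parameter of $\Phi$ converge, this gives weak convergence and uniform integrability. The claim follows by compactness.

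For (c), Condition 1 gives $\|A_h\|_F\ge\|M_h\|_F/\beta_2$. The free entries of $M_\xi$ therefore have covariance matrix at most $2\beta_2^2I$. Let $M'$ be symmetric, with independent standard normal free entries on the same support. By Jensen's inequality, $\mathbb E|\xi|_*\le C\,\mathbb E\|M'\|$. If $d_a$ is the degree of node $a$, Wick's formula gives

$$
\mathbb E\operatorname{tr}(M'^4)\le3\sum_a(d_a+1)^2\le6(d+1)D.
$$

Let $\xi'$ be the projection of $\xi$ on the subspace. Its length and direction are independent, and $\mathbb E|\xi'|_*\le\mathbb E|\xi|_*$ by Jensen's inequality. Thus

$$
\mathbb E|e|_*=\mathbb E|\xi'|_*/\mathbb E\|\xi'\|\le C\{(d+1)/D\}^{1/4}=o(\epsilon_N).
$$

Applying this to the columns of $V\sim\nu$ shows that $\nu(\mathcal D)\to1$. ∎

### S2. The shift experiment

In Sections S2 and S3, we write $N$ for the number of observations in (2.4), and assume $D/N\to\gamma>0$. The labels $g(j)$ are known and their frequencies converge to $\omega$.

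The *shift experiment* consists of

$$
U_j=V(z_{k_j}+w)+\xi_j\quad(j\le N),\qquad Y=\sqrt N\,VS+Z,
$$

where the $k_j\sim\pi_{g(j)}$ and the standard Gaussian noises are independent. Its log-likelihood ratio $\mathcal L^\circ(v)$ against pure noise is (2.4) with $f_{g(j),v}(x_j)$ replaced by

$$
\sum_k\pi_{g(j)k}\exp\{\langle v(z_k+w),U_j\rangle-|z_k+w|^2/2\}.
$$

Let $\Pi^\circ\propto e^{\mathcal L^\circ}\nu$ on all of $\mathcal V$, and put

$$
\mathcal K_N(S)=N^{-1}\mathbb E\log\int e^{\mathcal L^\circ}d\nu.
$$

By rotation invariance, $\mathcal K_N(S)$ does not depend on $V$. It equals the divergence of the data from pure noise, divided by $N$, when $V\sim\nu$. For symmetric $H$, define

$$
\phi(H)=\max_{0\preceq R\prec I}\{\Psi_\gamma(R)+\tfrac12\operatorname{tr}(HR)\}.
$$

**Lemma 2.** $\mathcal K_N(S)\to\phi(ww^\top+SS^\top)$.

*Proof.* We use the following case of Theorem 1.1 of Chen, Mourrat and Xia (2022). It is obtained, after rescaling, by taking their signal to be $\operatorname{diag}(X_1,X_2)$, their tensor order to be two, and their interaction vector to be $\sum_{a\le r}e_a\otimes e_{r+a}$.

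> Let $X_1\in\mathbb R^{D\times r}$ and $X_2\in\mathbb R^{N\times r}$ be independent, with Frobenius norms at most $C\sqrt N$. Observe $\sqrt{t/N}\,X_1X_2^\top$, $X_1H_1^{1/2}$ and $X_2H_2^{1/2}$ in independent standard Gaussian noise. Let $F_N(t,H_1,H_2)$ be $N^{-1}$ times the marginal log-likelihood ratio against pure noise. Suppose that $\mathbb EF_N(0,H_1,H_2)\to a_1(H_1)+a_2(H_2)$, with $a_1,a_2$ continuously differentiable, and that the supremum of $|F_N-\mathbb EF_N|$ over each compact set tends to zero in $L^2$. Then
> $$\mathbb EF_N(1,H,0)\to\sup_{R,Q\succeq0}\big[\tfrac12\operatorname{tr}\{R(Q+H)\}-a_1^*(R)-a_2^*(Q)\big],$$
> where $a_l^*(R)=\sup_{H'\succeq0}\{\operatorname{tr}(RH')/2-a_l(H')\}$.

Take $X_1=\sqrt NV$ with $V\sim\nu$, let $X_2$ have rows $z_{k_j}+w$, and set $H=SS^\top$.

We first check concentration. The conditional law of $F_N$ does not depend on $V$. The variable $NF_N$ is $C\sqrt N$-Lipschitz in the noise and changes by at most $C$ when one $k_j$ changes. Hence $\operatorname{Var}F_N=O(1/N)$. On compact sets, $F_N$ is Lipschitz in $(\sqrt t,H_1^{1/2},H_2^{1/2})$, with a constant that is bounded in $L^2$, because the noise matrices have operator norms of order $\sqrt N$. A finite net gives the uniform statement.

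By independence of the rows and the centering of the $z_k$,

$$
a_2(R)=\psi(R)+w^\top Rw/2.
$$

To compute $a_1$, let $I_N(H)$ be the mutual information between $V$ and $\sqrt NVH^{1/2}+Z$. It is $CN$-Lipschitz in $H$. A matrix with independent $N(0,1/D)$ entries has polar decomposition $VM$, where $M$ is independent of $V$ and $M\to I$ in $L^2$. For $\tilde Y=\sqrt NVMH^{1/2}+Z$, the chain rule gives

$$
\tfrac D2\log\det(I+NH/D)=I(M;\tilde Y)+\mathbb E\,I_N(MHM).
$$

Here $I(M;\tilde Y)\le I(M;\tilde Y\mid V)=O(\log N)$, since $M$ has fixed dimension. The divergence from pure noise is $N\operatorname{tr}(H)/2-I_N(H)$, and so

$$
a_1(H)=\tfrac12\operatorname{tr}H-\tfrac\gamma2\log\det(I+H/\gamma).
$$

If $R\prec I$, the supremum defining $a_1^*(R)$ is attained at $\gamma R(I-R)^{-1}$ and equals $\gamma J(R)/2$. Otherwise it is infinite. Finally, $\sup_Q\{\operatorname{tr}(RQ)/2-a_2^*(Q)\}=a_2(R)$, with equality at $Q=2\nabla a_2(R)\succeq0$ by convexity. Substitution proves the lemma. ∎

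The function $\phi$ is convex. Call $H\succ0$ *regular* if $\phi$ is differentiable at $H$. Regular matrices are dense in the positive definite cone. At a regular $H$, the maximizer defining $\phi(H)$ is unique and equals

$$
R(H)=2\nabla\phi(H)\prec I.
$$

### S3. Exponential concentration of overlaps

In the *graphical experiment*, the observations follow (2.1) with $V\in\mathcal D$ and center $w_N$, and $Y=\sqrt NVS_N+Z$. We form (2.4) with $S_N$ and a working center $w_N'$. Assume that

$$
w_N\to w,\qquad w_N'\to w,\qquad S_N\to S.
$$

We compare this with the shift experiment that has parameters $(V,w,S)$. For a nonrandom set $A\subset\mathcal V^2$ of positive measure, put

$$
W^\circ(A)=N^{-1}\log\int_Ae^{\mathcal L^\circ(v)+\mathcal L^\circ(v')}\,\nu(dv)\,\nu(dv').
$$

When $A\subset\mathcal D^2$, define $W(A)$ in the same way from $\mathcal L$.

**Lemma 3.** *Uniformly in $A$ and $V$:*

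*(a) Each of $W(A)$ and $W^\circ(A)$ differs from its mean by more than $t\in(0,1]$ with probability at most $4e^{-cNt^2}$.*

*(b) If $A\subset\mathcal D^2$, then $\mathbb EW(A)-\mathbb EW^\circ(A)\to0$.*

*Proof.* Removing observation $j$ gives

$$
NW(A)=NW_{-j}(A)+\log\langle X\rangle,\qquad X(v,v')=f_{g(j),v}(x_j)f_{g(j),v'}(x_j),
$$

where $\langle\cdot\rangle$ is the average under a probability measure on $A$ that is independent of $x_j$. By Lemma 1, every fixed positive or negative moment of $X(v,v')$ is bounded uniformly in $(v,v')$. The same is true in the shift experiment.

By Jensen's inequality, $\mathbb E\exp|\log\langle X\rangle|\le C$, conditionally on all the other variables. Given $Z$, the Doob martingale of $NW(A)$ therefore has increments with uniformly bounded conditional exponential moments, and Bernstein's inequality applies. In addition, $\mathbb E\{NW(A)\mid Z\}$ is $C\sqrt N$-Lipschitz in $Z$. Gaussian concentration completes the proof of (a) for $W$. The proof for $W^\circ$ is identical.

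For (b), replacing $S_N$ by $S$ changes $NW(A)$ by at most $C(N+\sqrt N\|Z\|_F)\|S_N-S\|$, which has expectation $o(N)$. Next replace the $N$ likelihood factors by their shift counterparts, one at a time. It suffices to show that each replacement changes $\mathbb E\log\langle X\rangle$ by $o(1)$, uniformly in the measure $\langle\cdot\rangle$.

Let $X_M$ be $X$ clipped to $[1/M,M]$, where $M>1$. Then $|X-X_M|\le(1+X^2)/M$ and $X_M^{-1}\le1+X^{-1}$. The inequality $|\log a-\log b|\le|a-b|(a^{-1}+b^{-1})$ gives, in both experiments,

$$
\mathbb E\big|\log\langle X\rangle-\log\langle X_M\rangle\big|\le C/M.
$$

For each integer $l\ge1$,

$$
\mathbb E\langle X_M\rangle^l=\Big\langle\mathbb E\prod_{a=1}^lX_M(v_a,v_a')\Big\rangle,
$$

where the outer average is over $l$ independent pairs. By Lemma 1(a) and (b), the inner expectations in the two experiments differ by $o(1)$, uniformly on $\mathcal D^{2l}$. Approximate the logarithm uniformly by polynomials on $[1/M,M]$, and then let $M\to\infty$. ∎

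**Proposition 1.** *Suppose that $S$ is invertible and $H=ww^\top+SS^\top$ is regular. Put $R=R(H)$ and*

$$
A_\delta=\{(v,v'):\|v^\top V-R\|>\delta\ \text{ or }\ \|v^\top v'-R\|>\delta\}.
$$

*For every $\delta>0$ there is $c>0$ such that, uniformly in $V\in\mathcal D$,*

$$
\mathbb E\,\Pi^{\otimes2}(A_\delta)\le e^{-cN}.
$$

*The same bound holds for $\Pi^\circ$ in the shift experiment, for all $V\in\mathcal V$.*

*Proof. Step 1: the shift experiment.* Fix $M\in\mathbb R^{r\times r}$ and $t>0$. Replacing $Y$ by $Y+t\sqrt NVM$ adds $tN\operatorname{tr}(S^\top v^\top VM)$ to $\mathcal L^\circ(v)$. The modified data follow the shift experiment with $S+tM$ in place of $S$. The expected log-likelihood of a misspecified model is at most that of the true model. Applying this with $V\sim\nu$ gives

$$
N^{-1}\mathbb E\log\int e^{\mathcal L^\circ(v)+tN\operatorname{tr}(S^\top v^\top VM)}\nu(dv)\le\mathcal K_N(S+tM).
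$$

By rotation invariance, the inequality holds for each fixed $V$. By Lemma 2 and regularity, the limit of the right side is

$$
\phi(H)+t\operatorname{tr}(S^\top RM)+o(t)\qquad(t\downarrow0).
$$

For $\delta'>0$, let $A=\{v:\operatorname{tr}\{S^\top(v^\top V-R)M\}\ge\delta'\}$. Restricting the integral to $A$ and taking $t$ small gives

$$
\limsup_NN^{-1}\mathbb E\log\int_Ae^{\mathcal L^\circ}d\nu\le\phi(H)-t\delta'/2.
$$

Since $\log\Pi^\circ(A)=N\{W^\circ(A\times\mathcal V)-W^\circ(\mathcal V^2)\}$, Lemma 3(a) yields $\mathbb E\,\Pi^\circ(A)\le e^{-cN}$. Here and below, sets of measure zero need no argument.

Because $S$ is invertible, we may choose $MS^\top=\pm e_ae_b^\top$ for all $a,b\le r$. These choices control every entry of $v^\top V-R$.

When $V\sim\nu$, Bayes' rule shows that $(v,v')$ and $(v,V)$ have the same joint law. By rotation invariance, the conditional laws of $v^\top v'$ and $v^\top V$ given $V$ do not depend on $V$. This proves the assertion for $\Pi^\circ$. By Jensen's inequality,

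$$
\mathbb EW^\circ(A_\delta)\le2\phi(H)-c+o(1). \tag{S.1}
$$

*Step 2: restriction to $\mathcal D$.* Let $V\in\mathcal D$, and write $v=VV^\top v+v_\perp$ for $v\sim\Pi^\circ$. By Step 1,

$$
|VV^\top v|_*\le\epsilon_N\{\|R\|+o_p(1)\}.
$$

Averaged over the data, the law of $v_\perp$ is invariant under rotations that fix the range of $V$. Its columns have length at most one, so Lemma 1(c) gives $|v_\perp|_*=o_p(\epsilon_N)$. Since $\|R\|<1$, it follows that $\Pi^\circ(\mathcal D)\to1$ in probability. By Lemmas 2 and 3(a),

$$
\mathbb EW^\circ(\mathcal D^2)\to2\phi(H). \tag{S.2}
$$

*Step 3: transfer.* Lemma 3(b), (S.1) and (S.2) give

$$
\mathbb EW(A_\delta\cap\mathcal D^2)-\mathbb EW(\mathcal D^2)\le-c+o(1).
$$

Now $\log\Pi^{\otimes2}(A_\delta)=N\{W(A_\delta\cap\mathcal D^2)-W(\mathcal D^2)\}$, and Lemma 3(a) completes the proof. ∎

The existence of a greatest maximizer in the next lemma parallels Proposition 3.9 of Chen, Mourrat and Xia (2022).

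**Lemma 4.** *For every $\gamma>0$, the function $\Psi_\gamma$ has a greatest maximizer $R_\gamma$. For regular $H$, we have $R(H)\succeq R_\gamma$, and $R(H)\to R_\gamma$ as $H\to0$. The maximizer is unique for all but countably many $\gamma$. Wherever it is unique, $\gamma\mapsto R_\gamma$ is continuous.*

*Proof.* Use the shift experiment with $V\sim\nu$, $w=0$ and $S=H^{1/2}$. By Proposition 1, $R(H)=\lim\mathbb E(\hat V^\top\hat V)$, where $\hat V$ is the posterior mean. If $H_1\preceq H$, the side observation for $H_1$ can be simulated from that for $H$. The conditional Jensen inequality then gives $R(H_1)\preceq R(H)$ when both matrices are regular.

Let $R$ be any maximizer of $\Psi_\gamma$. The optimality of $R$ and of $R(H_1)$ gives

$$
\operatorname{tr}(H_1R)\le\operatorname{tr}\{H_1R(H_1)\}\le\operatorname{tr}\{H_1R(H)\}.
$$

For any vector $a$, let $H_1$ tend to a small positive multiple of $aa^\top$. This shows that $R\preceq R(H)$.

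Since $J(R)\to\infty$ as $\|R\|\to1$, the maximizers stay in a compact subset of $\{0\preceq R\prec I\}$ when $H$ is bounded and $\gamma$ is bounded away from zero. Every limit point of $R(H)$ as $H\to0$ therefore maximizes $\Psi_\gamma$ and dominates every maximizer. This proves the first two assertions. The same compactness gives continuity at points of uniqueness.

Finally, $\gamma\mapsto\max\Psi_\gamma$ is convex, and so is differentiable outside a countable set. At a point of differentiability, all maximizers have the same value of $J$. But $R\preceq R_\gamma$ and $R\ne R_\gamma$ imply $J(R)<J(R_\gamma)$, so the maximizer is unique there. ∎

### S4. Proof of the lower bound

Suppose that $\gamma>0$. Fix a regular $H$, and put $S=H^{1/2}$ and $R=R(H)$. Number the groups so that groups 1 and 2 attain the minimum in $\mathcal C(R)$.

*Step 1: reduction to one cluster.* Take $w=0$ and $V\sim\nu(\cdot\mid\mathcal D)$. Fix a label vector $g^0$ whose group sizes are within one of $m\omega_g$. On a set $\mathcal I$ of $\lfloor\zeta m/2\rfloor$ clusters, replace its labels by independent uniform draws from $\{1,2\}$. The resulting vector $g$ is always admissible.

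Given $\hat g$, relabel it by the permutation that brings it closest to $g^0$, and call the result $\tilde g$. Suppose that $\operatorname{err}(\hat g,g)\le\alpha$. The relabeling that is optimal for $g$ brings $\hat g$ within normalized Hamming distance $\alpha+\zeta$ of $g^0$. Every other relabeling leaves a distance of at least $2(10\alpha-\zeta)-\alpha-\zeta$. The two optimal relabelings therefore coincide. Hence, in all cases,

$$
m^{-1}\sum_iI(\tilde g_i\ne g_i)\le\operatorname{err}(\hat g,g)/\alpha.
$$

Since $|\mathcal I|/m\ge n^{-1/2}/4$, it suffices to bound the Bayes error for a single label $g_i$, $i\in\mathcal I$.

Reveal all the other labels and the side observation $Y=\sqrt{(m-1)n}\,VS+Z$. Fix $i$ and the revealed labels so that the Bayes error is smallest. Given the other clusters and $Y$, the law of $V$ is $\Pi$. The Bayes error is

$$
\tfrac12\,\mathbb E\int\min(d\bar P_1,d\bar P_2),\qquad \bar P_g=\int(f_{g,v}P_0)^{\otimes n}\,\Pi(dv). \tag{S.3}
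$$

*Step 2: moments of one observation.* Fix $\tau\in(0,1/2)$, and let $\delta>0$ be small. By Proposition 1, with probability tending to one,

$$
\Pi^{\otimes2}\{\|v^\top v'-R\|>\delta\}\le e^{-cN}.
$$

We work on this event, on which $\|\bar v^\top\bar v-R\|\le3\delta$. Call a pair or triple $(v_l)$ *typical* if

$$
\|v_l^\top v_{l'}-R\|\le3\delta\quad(l\ne l'),\qquad \|v_l^\top\bar v-R\|\le3\delta.
$$

Since $v^\top\bar v=\int v^\top v'\,\Pi(dv')$, Markov's inequality shows that atypical tuples have posterior mass at most $Ce^{-cN}$.

Choose $s\in(0,1)$ that minimizes $\int(q_1^R)^{1-s}(q_2^R)^s$. Define

$$
dQ=c_0^{-1}f_{1,\bar v}^{1-s}f_{2,\bar v}^{s}\,dP_0,\qquad
\ell=\log\frac{f_{2,\bar v}}{f_{1,\bar v}},\qquad
\rho_{g,v}=\frac{f_{g,v}}{f_{g,\bar v}},
$$

where $c_0$ makes $Q$ a probability measure.

Let $v(x)\in\mathbb R^r$ list the values at $x$ of the columns of $v$. By Lemma 1, for a typical triple the $P_0$-law of $(\bar v(x),v_1(x),v_2(x),v_3(x))$ approaches that of

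$$
(R^{1/2}y,\ R^{1/2}y+e_1,\ R^{1/2}y+e_2,\ R^{1/2}y+e_3)
$$

as $N\to\infty$ and then $\delta\to0$. Here $y\sim N(0,I)$ and the $e_l\sim N(0,I-R)$ are independent. In this limit, $f_{g,\bar v}=q_g^R(y)/\varphi(y)$. Moreover,

$$
\mathbb E\big[\exp\{z_k^\top(R^{1/2}y+e_l)-|z_k|^2/2\}\mid y\big]=\exp\{z_k^\top R^{1/2}y-z_k^\top Rz_k/2\}.
$$

Thus, given $y$, the limiting ratios $\rho_{g,v_l}$ have mean one and are independent across $l$. The choice of $s$ makes the limiting $Q$-mean of $\ell$ zero.

Consequently, for small $\delta$ and large $N$, we have $c_0\ge e^{-\mathcal C(R)-\tau}$, and all typical tuples satisfy

$$
Q(\rho_{1,v_1}\rho_{2,v_2})\ge e^{-\tau},\qquad
|Q(\ell\rho_{1,v_1}\rho_{2,v_2})|\le\tau/4,\qquad
Q(\rho_{g,v_1}\rho_{g,v_2}\rho_{g,v_3})\le e^{\tau}. \tag{S.4}
$$

For arbitrary tuples in $\mathcal D$, Lemma 1 bounds both the last expectation and $Q(\ell^2\rho_{1,v_1}\rho_{2,v_2})$ by a constant.

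*Step 3: the whole cluster.* Put

$$
L_g=\int\prod_{j=1}^n\rho_{g,v}(x_j)\,\Pi(dv),\qquad
\mathcal T=\Big\{\Big|\sum_{j=1}^n\ell(x_j)\Big|\le\tau n\Big\}.
$$

The densities of $\bar P_1$ and $\bar P_2$ relative to $Q^n$ are

$$
c_0^ne^{-s\sum_j\ell(x_j)}L_1\qquad\text{and}\qquad c_0^ne^{(1-s)\sum_j\ell(x_j)}L_2.
$$

Therefore

$$
\int\min(d\bar P_1,d\bar P_2)\ge e^{-n\{\mathcal C(R)+2\tau\}}\,Q^n\{\min(L_1,L_2)I_{\mathcal T}\}. \tag{S.5}
$$

For a typical pair, consider the probability measure proportional to $\rho_{1,v_1}\rho_{2,v_2}Q$. By (S.4), $\ell$ has mean at most $\tau/2$ in absolute value under this measure, and its variance is bounded. Chebyshev's inequality gives $\mathcal T$ probability at least $1/2$ under the $n$-fold product. Integrating over typical pairs yields

$$
Q^n(L_1L_2I_{\mathcal T})\ge e^{-\tau n}/4.
$$

Separating typical from atypical triples, and using $n/N\to0$, gives

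$$
Q^n(L_g^3)\le e^{\tau n}+C^{n+1}e^{-cN}\le2e^{\tau n}.
$$

Since $L_1L_2\le\min(L_1,L_2)^{1/2}\max(L_1,L_2)^{3/2}$, the Cauchy–Schwarz inequality gives

$$
Q^n\{\min(L_1,L_2)I_{\mathcal T}\}\ge\frac{\{Q^n(L_1L_2I_{\mathcal T})\}^2}{Q^n(L_1^3+L_2^3)}\ge\frac{e^{-3\tau n}}{64}.
$$

Together with (S.3) and (S.5), this proves

$$
\mathcal R_N\ge cn^{-1/2}\exp[-n\{\mathcal C(R(H))+5\tau\}].
$$

Let $\tau\to0$, and let $H\to0$ through regular matrices. Lemma 4 gives part 1 of Theorem 1 for $\gamma>0$.

For $\gamma=0$, reveal $V$ itself. The same argument applies with $\Pi$ the point mass at $V$ and $R=I$. ∎

### S5. Proof of the remaining parts of Theorem 1

Put $\gamma'=\gamma/(1-\eta)$ and $\kappa=e^{-\mathcal C(R_{\gamma'})}$. Part 2 is trivial if $\kappa=1$. Otherwise, fix $\tau>0$ with $\kappa+4\tau<1$, and take $\kappa_0=\kappa+3\tau$.

Call an event *negligible* if its probability is $o(e^{-Ln})$ for every $L$, uniformly over $\mathcal P_N$ and $i$. Since $N/n\to\infty$, it suffices to show that every sequence of parameters and indices has a subsequence along which the probability is at most $e^{-cN}$.

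*Step 1: good scores.* Call $u$ *good* if $\chi_g(P_g^*,u)\le\kappa+2\tau$ for every $g$. We claim that $T$ and $\delta>0$ can be chosen, independently of $\sigma$, so that $u(v,w')$ is good whenever

$$
|v|_*\le\epsilon_N,\qquad |w'-w|\le\delta,\qquad \|v^\top v-R\|\le\delta,\qquad \|v^\top V-R\|\le\delta \tag{S.6}
$$

for some $R$ with $R_{\gamma'}\preceq R\preceq I$.

By Lemma 1, under component $k$ the law of $v(x)$ approaches $N\{R(z_k+w),R\}$ as $N\to\infty$ and then $\delta\to0$. The resulting likelihood ratios are those of the densities $q_g^R$, all translated by $R^{1/2}w$. For small $\delta$, uniformly in $R$, $w$ and $s$, we obtain

$$
P_g^*\{(f_{g',v}/f_{g,v})^s\}\le\int(q_g^R)^{1-s}(q_{g'}^R)^s+\tau.
$$

Clipping changes the integrand on the left by at most $1+f_{g',v}/f_{g,v}$, and only where one of the two logarithms exceeds $T$ in absolute value. By the moment bounds in Lemma 1, the expectation changes by at most $\tau$ when $T$ is large. The claim follows because $\mathcal C(R)\ge\mathcal C(R_{\gamma'})$.

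*Step 2: the proposal.* We show that, for every fixed $\sigma>0$, outside a negligible event,

$$
\lambda_i(\text{good})\ge e^{-2\sigma N}. \tag{S.7}
$$

Suppose that $\gamma>0$. The training size $N'=(m-1)(n-\lceil\eta n\rceil)$ satisfies $D/N'\to\gamma'$. Pass to a subsequence on which the true center converges to $w$. Choose an invertible $S$ with $\|S\|_F^2<\sigma$ such that $H=ww^\top+SS^\top$ is regular for $\gamma'$. Choose lattice points $(w_N',S_N)\to(w,S)$. The proposal draws these points and the true labels with probability at least $G^{-m}N^{-C}=e^{-o(N)}$.

Suppose for the moment that $Y$ has law $N(\sqrt{N'}VS_N,I)$. Proposition 1 and Lemma 4 show that $\bar v$ then satisfies (S.6), with $R=R(H)\succeq R_{\gamma'}$, except with probability $e^{-cN}$. Hence, for training data outside an event of probability $2e^{-cN}$, the set of $Y$ that produce a good score has probability at least $1/2$ under this law.

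The density of this law relative to pure noise has second moment $\exp(N'\|S_N\|_F^2)\le e^{\sigma N}$. By the Cauchy–Schwarz inequality, the same set has probability at least $e^{-\sigma N}/4$ under pure noise. This proves (S.7).

If $\gamma=0$, let $\lambda_i$ be the law of $u(v,w')$ with $(v,w')$ uniform on a minimal $\delta$-net of $\mathcal D\times\{|w|\le B\}$. The net has $e^{O(D)}=e^{o(N)}$ points, and one of them satisfies (S.6) with $R=I$. Thus (S.7) holds in this case too.

*Step 3: validation.* Call cluster $l\ne i$ *accurate* for $u$ if

$$
\max_g|\chi_g(\hat P_l,u)-\chi_g(P^*_{g_l},u)|\le\tau.
$$

Call $u$ *stable* if at most $\alpha m$ clusters are inaccurate.

Fix $u$. Hoeffding's inequality, applied on a finite grid of values of $s$, shows that each cluster is inaccurate with probability at most $Ce^{-cn}$. The clusters are independent, so

$$
\Pr(u\text{ is unstable})\le2^m(Ce^{-cn})^{\alpha m}\le e^{-c_1N}.
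$$

The constant $c_1$ does not depend on $\sigma$. Choose $\sigma=c_1/5$.

The law $\lambda_i$ is independent of the held-out data. By Markov's inequality, $\lambda_i(\text{unstable})\le e^{-4\sigma N}$ outside a negligible event. Every good and stable score passes, so (S.7) gives $\lambda_i(\text{pass})\ge e^{-2\sigma N}/2$. It follows that $u^{(i)}$ passes and is stable, outside a negligible event.

In that case, each label $g$ is certified for some accurate cluster $l$, and then $\chi_g(P^*_{g_l},u^{(i)})\le\kappa+4\tau<1$. By (2.5), different labels correspond to different true groups. There is therefore a permutation $\varpi_i$ such that

$$
\chi_{\varpi_i(g)}(P_g^*,u^{(i)})\le\kappa+4\tau\qquad\text{for all }g. \tag{S.8}
$$

Again by (2.5), every accurate and certified cluster $l$ has $g_l^{(i)}=\varpi_i(g_l)$. This identity fails for at most $2\alpha m+1$ clusters.

*Step 4: assignment and alignment.* Cluster $i$ is independent of $u^{(i)}$ and of the event in Step 3. On that event, (S.8) and Chernoff's bound show that $\check g_i\ne\varpi_i(g_i)$ has conditional probability at most $G(\kappa+4\tau)^n$.

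If Step 3 succeeds for both $i$ and $1$, the permutation $\varpi_1\varpi_i^{-1}$ leaves at most $4\alpha m+2$ mismatches between $g^{(i)}$ and $g^{(1)}$. Every other permutation leaves at least $2(10\alpha-\zeta)m-4\alpha m-2$. The alignment therefore selects $\varpi_1\varpi_i^{-1}$. Averaging over $i$ gives, for every $L$,

$$
\sup_{\mathcal P_N}\mathbb E\operatorname{err}(\hat g,g)\le G(\kappa+4\tau)^n+o(e^{-Ln}).
$$

Letting $\tau\to0$ proves part 2. Letting $\eta\to0$ and using Lemma 4 proves part 3.

*Step 5: part 4.* For $\gamma>0$, there is $t\in(0,1)$ with $R_\gamma\preceq tI$. The density $q_g^{tI}$ is obtained from $q_g^I$ by multiplying the variable by $\sqrt t$ and adding $N\{0,(1-t)I\}$ noise. This kernel has an everywhere positive density. The $q_g^I$ are distinct, because distinct Gaussian translates are linearly independent. Hölder's inequality is therefore strict, and for $g\ne g'$ and $0<s<1$,

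$$
\int(q_g^{tI})^{1-s}(q_{g'}^{tI})^s>\int(q_g^I)^{1-s}(q_{g'}^I)^s.
$$

Taking $s$ to minimize the left side gives $\mathcal C(R_\gamma)\le\mathcal C(tI)<\mathcal C(I)$. The same argument shows that $\mathcal C$ is strictly increasing when $r=1$.

Now suppose that the $z_k$ are affinely independent. Then the means $\bar z_g=\sum_k\pi_{gk}z_k$ are distinct. Put $a=\bar z_g-\bar z_{g'}$ with $g\ne g'$, and suppose that $R_\gamma a=0$. Since $\nabla J(R)=R(I-R)^{-1}$, the derivative of $\Psi_\gamma$ at $R_\gamma$ in the feasible direction $aa^\top$ is

$$
\tfrac12a^\top F(R_\gamma)a\ge\tfrac12\sum_{l=1}^G\omega_l(a^\top\bar z_l)^2>0.
$$

This contradicts maximality. Hence the densities $q_g^{R_\gamma}$ have distinct means, and $\mathcal C(R_\gamma)>0$. ∎

### S6. Proof of Theorem 2

We have $0<F(0)\le F(R)\le\Delta^2$ and

$$
2\Psi_\gamma'(R)=F(R)-\gamma R/(1-R).
$$

Every maximizer is therefore interior and solves (4.1). In particular, $R_\gamma\to1$ as $\gamma\to0$, and $R_\gamma\to0$ as $\gamma\to\infty$. Adding the optimality inequalities at $\gamma_1<\gamma_2$ gives $J(R_{\gamma_2})\le J(R_{\gamma_1})$, so $R_\gamma$ is nonincreasing.

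*Part 1.* Here $z_k=\pm\Delta/2$. Put $t=R\Delta^2/4$. Then $F(R)=(\Delta^2/4)\sum_g\omega_gb_g(t)$, where $b_g(t)$ is the mean squared posterior mean of the sign of $z_k$ in group $g$. We show that $b_g(t)/t$ is nonincreasing. This makes $\Gamma$ strictly decreasing, which proves part 1.

If $\pi_g$ has a zero entry, then $b_g\equiv1$ and the claim is clear. Otherwise, write the prior probabilities of the two signs as $e^{\pm a}/(2\cosh a)$. The posterior mean is $\tanh X$, where $X$ has density proportional to $\cosh x$ relative to $N(a,t)$.

The derivative of the minimum mean squared error in $t$ is minus the expected squared posterior variance (Guo et al. (2011)). Thus $b_g=\mathbb E\tanh^2X$ and $b_g'=\mathbb E\operatorname{sech}^4X$. The inequality $tb_g'\le b_g$ is equivalent to

$$
t\,\mathbb E\operatorname{sech}^3X_0\le\mathbb E(\sinh X_0\tanh X_0),\qquad X_0\sim N(a,t).
$$

Since $|X_0|$ is stochastically increasing in $|a|$, the left side is largest and the right side is smallest at $a=0$. There, Gaussian integration by parts gives

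$$
\mathbb E(\sinh X_0\tanh X_0)\ge\mathbb E(X_0\tanh X_0)=t\,\mathbb E\operatorname{sech}^2X_0\ge t\,\mathbb E\operatorname{sech}^3X_0.
$$

*Part 2.* Now put $t=R\Delta^2$. Let $\varphi_1,\varphi_2$ be the two component densities of $q_g^R$, let $\varrho_g=\pi_{g2}$, and let $\iota$ be the posterior probability of component 2. Then $F(R)=\Delta^2\operatorname{Var}\iota$ and $\mathbb E\iota=\varrho$. In group $g$,

$$
\mathbb E\iota^2\le\frac{\varrho_g^2}{1-\varrho_g}\int\frac{\varphi_2^2}{\varphi_1}=\frac{\varrho_g^2e^t}{1-\varrho_g},\qquad
\mathbb E\iota(1-\iota)\le\frac{\sqrt{\varrho_g}}2\int\sqrt{\varphi_1\varphi_2}=\frac{\sqrt{\varrho_g}}2e^{-t/8}.
$$

Averaging over the two groups gives, for any $\Delta$,

$$
\varrho(1-\varrho)-\tfrac12\sqrt\varrho\,e^{-t/8}\le\frac{F(R)}{\Delta^2}\le\frac{5\varrho^2e^t}{4(1-3\varrho/2)}-\varrho^2. \tag{S.9}
$$

Choose $t_1$ with $e^{t_1}-1>L(e-1)$. Take $\Delta^2=8\log(1/\varrho)$ with $\varrho$ small. Suppose that, for some $\gamma$, a maximizer $R$ has $R\Delta^2\in[1,t_1]$. Then (2.3), (4.1) and (S.9) give

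$$
\gamma\le2\Delta^4\varrho^2e^{t_1},\qquad \Psi_\gamma(R)\le\psi(R)\le\varrho^2e^{t_1}.
$$

On the other hand,

$$
\psi(1/2)=\Delta^2\varrho(1-\varrho)/4-I(k;y\mid g).
$$

The mutual information is at most the entropy of $k$, which is $\{1+o(1)\}\varrho\log(1/\varrho)$ as $\varrho\to0$. With the bound on $\gamma$, this gives

$$
\Psi_\gamma(1/2)\ge\{1-o(1)\}\varrho\log(1/\varrho)>\varrho^2e^{t_1},
$$

a contradiction. Thus $R_\gamma\Delta^2$ never lies in $[1,t_1]$. By monotonicity and the limits of $R_\gamma$, there is $\gamma_*\in(0,\infty)$ such that $R_\gamma\Delta^2>t_1$ for $\gamma<\gamma_*$, and $R_\gamma\Delta^2<1$ for $\gamma>\gamma_*$.

For fixed $t$, the variable $\varphi_2/\varphi_1-1$ is at least $-1$. Under $\varphi_1$ it has mean zero, variance $e^t-1$ and finite moments of all orders. Taylor's formula gives, uniformly in $s\in[0,1]$,

$$
\int(q_1^R)^{1-s}(q_2^R)^s=1-\tfrac12s(1-s)\varrho^2(e^t-1)+O(\varrho^3).
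$$

Hence $\mathcal C(t/\Delta^2)\sim\varrho^2(e^t-1)/8$. Since $\mathcal C$ is strictly increasing, part 2 follows with $c_*=\mathcal C(1/\Delta^2)$. ∎

*The example in Section 4.* For $\varrho=0.01$ and $\Delta=10$, (S.9) gives $\Gamma(0.005)<2.18$ and $\Gamma(0.25)>2.30$. If $R_\gamma$ were continuous, it would take the value $0.005$ at some $\gamma<2.18$ and the value $0.25$ at some $\gamma>2.30$. This contradicts its monotonicity. Thus $R_\gamma$ has a jump, and so does $\mathcal C(R_\gamma)$.

## References

Abbe, E., Fan, J. and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. *Ann. Statist.* **50**, 2359–2385.

Barbier, J. (2021). Overlap matrix concentration in optimal Bayesian inference. *Inf. Inference* **10**, 597–623.

Chen, H.-B. and Issa, V. (2025). Differentiability and overlap concentration in optimal Bayesian inference. arXiv:2501.08786.

Chen, H.-B., Mourrat, J.-C. and Xia, J. (2022). Statistical inference of finite-rank tensors. *Ann. H. Lebesgue* **5**, 1161–1189. Numbering follows arXiv:2104.05360.

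Chen, J. and Yang, Y. (2026). Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677.

Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory* **67**, 4223–4238.

Dandi, Y., Stephan, L., Krzakala, F., Loureiro, B. and Zdeborová, L. (2023). Universality laws for Gaussian mixtures in generalized linear models. arXiv:2302.08933.

Dreveton, M., Gözeten, A., Grossglauser, M. and Thiran, P. (2024). Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models. arXiv:2402.15432.

Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.* **18**(60), 1–45.

Guionnet, A., Ko, J., Krzakala, F. and Zdeborová, L. (2023). Estimating rank-one matrices with mismatched prior and noise: Universality and large deviations. arXiv:2306.09283.

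Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* **57**, 2371–2385.

Hao, B., Sun, W. W., Liu, Y. and Cheng, G. (2018). Simultaneous clustering and estimation of heterogeneous graphical models. *J. Mach. Learn. Res.* **18**, 7981–8038.

Huang, C. and Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: Practical algorithm and optimal rates. arXiv:2502.02580.

Lelarge, M. and Miolane, L. (2019). Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792.

Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: The non-symmetric case. arXiv:1702.00473.

Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. In *Proceedings of the 35th Conference on Learning Theory*.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* **50**, 2096–2126.

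Ren, M., Zhang, S., Zhang, Q. and Ma, S. (2022). Gaussian graphical model-based heterogeneity analysis via penalized fusion. *Biometrics* **78**, 524–535.

Sugasawa, S. (2021). Grouped heterogeneous mixture modeling for clustered data. *J. Amer. Statist. Assoc.* **116**, 999–1010.

Zeng, X., Ma, S. and Zhang, Q. (in press). Grouped heterogeneous Gaussian graphical models for high-dimensional clustered data. *Statist. Sinica*. doi:10.5705/ss.202024.0258.
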